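\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\vep}{\varepsilon}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill\mbox{$\Box$}\bigskip}

\begin{document}

\title{\bf Asymptotically Shortest Confidence Interval for a Bounded Mean
under Negative Dependence and Its Applications in Point Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit confidence interval for the mean of bounded observations
which is valid at every sample size when independence is relaxed to weak
negative association. Its length adapts to the variance, and its leading
constant is proved to be the smallest possible for this class of samples. At
the $95\%$ level the constant is $1.988$, against $2.716$ in Chen's formula and
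$1.960$ in the normal approximation. We also obtain a sharp form of Hoeffding's
inequality for the same class, and a multistage estimation method whose leading
cost carries no penalty for the number of stages.
\end{abstract}

\section{Introduction}

A confidence interval for a bounded mean should have guaranteed coverage and be
easy to compute. For i.i.d.\ observations in $[0,1]$ with sample mean $\Zb$,
Chen \cite[Theorem 1]{Chen} deduced such an interval from inequalities of
Hoeffding \cite{Hoeffding} and Massart \cite{Massart}. At confidence level
$1-\delta$, its half-length is asymptotically
$\sqrt{2\ln(2/\delta)}\,\sqrt{\Zb(1-\Zb)/n}$.

For independent data the best leading term is now known. It is
$z_\delta\tau/\sqrt n$, where $\tau$ is the standard deviation and $z_\delta$
is the upper $\delta/2$ quantile of the normal law \cite{RW}. It is attained by
Gaffke's interval \cite{Gaffke}, whose validity was proved by Vlassis and Thomas
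\cite{VT} and whose efficiency was proved by Ming et al.\ \cite{Ming}. It is also
attained by the betting interval of \cite{MR} and by Orabona's randomized
interval \cite{Orabona}, which builds on Zhu and Duchi \cite{ZD}.

Many samples, however, are negatively dependent. Sampling without replacement
and several standard designs with unequal probabilities produce negatively
associated observations \cite{JP,BJ}. Intervals tailored to simple random
sampling are available, see \cite{Spacings}, but the general theory rests on
weaker tools. Exponential bounds remain true under negative association
\cite{DR} and give the constant $\sqrt{2\ln(2/\delta)}$. Shao's convex
comparison \cite{Shao} allows the sharper method of Bentkus \cite{Bentkus}. Yet
this comparison alone cannot justify a fixed critical value below
$2\phi(z_\delta)/\delta$, where $\phi$ is the standard normal density: a
variable dominated by a standard normal in convex order can have mass
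$\delta/2$ at each of $\pm2\phi(z_\delta)/\delta$.

Here we determine the best constant under an assumption weaker than negative
association. Theorem 1 is an explicit formula with half-length asymptotic to
$\zeta(\delta)\tau/\sqrt n$. If the critical value is randomized, the expected
half-length falls to $\kappa(\delta)\tau/\sqrt n$. Theorem 3 shows that no
interval, randomized or not, can improve the constant $\kappa(\delta)$. The
constants compare as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\delta$ & $\sqrt{2\ln(2/\delta)}$ & $2\phi(z_\delta)/\delta$ &
$\zeta(\delta)$ & $\kappa(\delta)$ & $z_\delta$\\ \hline
$0.10$ & $2.45$ & $2.06$ & $1.74$ & $1.68$ & $1.64$\\
$0.05$ & $2.72$ & $2.34$ & $2.03$ & $1.99$ & $1.96$\\
$0.01$ & $3.26$ & $2.89$ & $2.61$ & $2.59$ & $2.58$
\end{tabular}
\end{center}
Theorem 2 gives the exact worst-case tail probability at integer thresholds for
every $n$. It yields an interval contained in Chen's for every sample, so that
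his theorem follows under a weaker hypothesis. When independence is known, the
intervals of \cite{Gaffke,MR,Orabona} remain shorter than ours, asymptotically
by $1.4\%$ at the $95\%$ level. Theorem 3 shows that this difference is the
exact price of validity on the larger class.

The proofs use Stein's method. It was applied to the tails of sums of negatively
related indicators by Barbour, Holst and Janson \cite[Chapter 2]{BHJ}, whose
bounds are of Poisson type and scale with the mean. Viens \cite{Viens} used it
to bound tails on Wiener space by $1+x^{-2}$ times the normal tail at $x$. Our
pointwise inequalities are leave-one-out certificates in the sense of
\cite{ZD}, and the use of a certificate as a rejection probability is taken from
\cite{Orabona}. The multipliers giving the normal quantile in those two papers
are not monotone, as negative dependence requires. We find the best monotone
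multiplier, together with a sample law that matches it.

\section{Explicit Formula}

After an affine change of scale, the observations $Z_1,\dots,Z_n$ lie in
$[0,1]$. Following \cite{CEW}, we call them \emph{weakly negatively associated}
if
\begin{equation}\label{wna}
\mathrm{Cov}\big(u(Z_i),\,g(Z_j:j\ne i)\big)\le 0,\qquad i=1,\dots,n,
\end{equation}
for all bounded measurable functions $u$ and $g$ which are nondecreasing in each
argument. Independent samples and negatively associated samples satisfy
(\ref{wna}). For indicators, it is the notion of negative relation of
\cite{BHJ}. The property passes to subsamples.

Let $\Phi$ be the standard normal distribution function and put
\[
m(x)=\int_0^\infty \sinh(xt)\,e^{-t^2/2}\,dt
=e^{x^2/2}\int_0^x e^{-t^2/2}\,dt=\frac{\Phi(x)-\frac12}{\phi(x)}.
\]
The observations in the following theorem need not share a distribution or a
mean.

\begin{theorem}
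Let $Z_1,\dots,Z_n\in[0,1]$ be weakly negatively associated. Put
$\Zb=\frac1n\sum_{i=1}^n Z_i$, $\mu=\E\Zb$ and $Q=\sum_{i=1}^n(Z_i-\Zb)^2$. Let
$\delta\in(0,1)$, $0<\eta\le\delta/2$, $\gamma=\delta-\eta$ and
$\lambda=\ln(4/\eta)$. Let $1\le a\le b$ satisfy
\begin{equation}\label{ab}
\gamma\,[1+b\,m(a)]=1.
\end{equation}
With $\Theta$ uniform on $(0,1)$ and independent of the sample, define
\[
\xi=\max\left\{a,\ \frac{b(\Theta-\gamma)}{1-\gamma}\right\},\qquad
h=\frac{\xi}{n}\left(\sqrt{Q+\frac\lambda2}+2\sqrt\lambda\right)
+\frac{a^2+6}{4n},
\]
and $L=\Zb-h$, $U=\Zb+h$. Then
\[
\Pr\{L<\mu<U\}\ge1-\delta.
\]
\end{theorem}

Two solutions of (\ref{ab}) are of interest. Both have $a\ge1$ when
$\delta\le1/4$, because $1+\sqrt3\,m(1)<4$.

(i) If $b=a$, there is no randomization. The critical value is the positive root
$\zeta(\gamma)$ of $\gamma[1+\zeta m(\zeta)]=1$.

(ii) If $b=\sqrt{a^2+2}$, then $\E\xi=a+(1-\gamma)(b-a)^2/(2b)$ equals
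\begin{equation}\label{kappa}
\kappa(\gamma)=\gamma a+(1-\gamma)\left(b-\frac1b\right).
\end{equation}
For $\gamma=0.05$ this gives $a\approx1.946$, $b\approx2.406$ and
$\kappa\approx1.988$.

Write $\tau^2=\frac1n\sum_i\E(Z_i-\mu)^2$, which is the common variance for
identically distributed observations. We have $\E Q\le n\tau^2$, and $\kappa$ is
a smooth function. Hence, for fixed $\delta\le1/4$, choice (ii) with
$\eta=\delta/(2\sqrt n)$ gives
\begin{equation}\label{length}
\E(U-L)\le\frac{2\kappa(\delta)\tau}{\sqrt n}
+O\left(\frac{\sqrt{\ln n}}{n}\right),
\end{equation}
uniformly over the law of the sample. Choice (i) gives the same bound with
$\zeta(\delta)$.

The proof of Theorem 1 rests on four lemmas. The first two are deterministic.
For $\sigma>0$ let
\[
\Lambda(t)=\sigma^2(e^t-1-t),\qquad
f(x)=\int_0^\infty\sinh(xt)\,e^{-\Lambda(t)}\,dt.
\]
The function $f$ is odd, continuous, strictly increasing and unbounded.

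\begin{lemma}
Let $a>0$, $M=m(a)/\sigma$ and $x_0=f^{-1}(M)$. Then
$a\sigma\le x_0\le a\sigma+\frac{a^2+2}{4}$.
\end{lemma}

\begin{pf}
Since $\Lambda(t)\ge\sigma^2t^2/2$, we have $f(a\sigma)\le M$. Now let
$x=a\sigma+(a^2+2)/4$. For the same reason,
\begin{equation}\label{minus}
\int_0^\infty e^{-xt-\Lambda(t)}\,dt
\le\frac1\sigma\int_0^\infty e^{-au-u^2/2}\,du.
\end{equation}
The substitution $e^t=(1+y)^2$ gives
\[
\int_0^\infty e^{xt-\Lambda(t)}\,dt
=2\int_0^\infty(1+y)^K e^{-\sigma^2(2y+y^2)}\,dy,
\]
where $K=2x+2\sigma^2-1=(2\sigma+a)^2/2$. From $\ln(1+y)\ge2y/(2+y)$ and
$(2\sigma+2a-\sigma y)(2\sigma+\sigma y)\le(2\sigma+a)^2$ we get
$K\ln(1+y)\ge\sigma y(2\sigma+2a-\sigma y)$. The last integrand is therefore at
least $\exp(2a\sigma y-2\sigma^2y^2)$. Putting $u=2\sigma y$, we obtain
\[
\int_0^\infty e^{xt-\Lambda(t)}\,dt
\ge\frac1\sigma\int_0^\infty e^{au-u^2/2}\,du.
\]
Subtracting (\ref{minus}) shows that $f(x)\ge M$.
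\end{pf}

\begin{lemma}
Suppose in addition that $a\sigma\ge1$, and let $g=\max\{-M,\min\{f,M\}\}$. For
$y_1,\dots,y_n\in[-1,1]$ put
\[
x=\sum_i y_i,\qquad v=\sum_i y_i^2,\qquad W=1+\sum_i y_i\,g(x-y_i).
\]
Then $W=1+M|x|$ if $|x|\ge x_0+1$. In all cases,
\[
W\ge-\left(\frac{v}{\sigma^2}-1\right)_+(1+M|x|).
\]
\end{lemma}

\begin{pf}
By symmetry we may assume $x\ge0$. If $x\ge x_0+1$, then $g(x-y_i)=M$ for all
$i$, which proves the first assertion.

For $|y|\le1$ and $t\ge0$ we have $|e^{\pm ty}-1|\le|y|(e^t-1)$. Hence
\[
\sum_i y_i\sinh\big((x-y_i)t\big)\ge x\sinh(xt)-v(e^t-1)\cosh(xt).
\]
Integration by parts gives
$\int_0^\infty\Lambda'(t)\cosh(xt)e^{-\Lambda(t)}dt=1+xf(x)$. Consequently,
\begin{equation}\label{uncapped}
\sum_i y_i f(x-y_i)\ge-1-\left(\frac v{\sigma^2}-1\right)\big(1+xf(x)\big).
\end{equation}
Let $\theta=1$ if $x\le x_0$, and $\theta=M/f(x)$ otherwise. We claim that
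\[
y\,g(x-y)\ge\theta\,y\,f(x-y),\qquad |y|\le1.
\]
If $y<0$, then $f(x-y)\ge f(x)\ge0$, so
$g(x-y)=\min\{f(x-y),M\}\le\theta f(x-y)$. If $y>0$ and $x\le x_0$, then
$f(x-y)\le M$, so $g(x-y)\ge f(x-y)$. If $y>0$ and $x>x_0$, then $x>1$ by
Lemma 1. Thus $0\le f(x-y)\le f(x)$, and $\theta f(x-y)\le g(x-y)$. This proves
the claim.

The second assertion now follows from (\ref{uncapped}), since $0<\theta\le1$ and
$\theta f(x)\le M$.
\end{pf}

We turn to the sample of Theorem 1 and write
\[
Y_i=Z_i-\E Z_i,\qquad S=\sum_iY_i,\qquad V=\sum_iY_i^2,\qquad
R=\sum_i(Z_i-\mu)^2,
\]
and $\rho=\sqrt{\E R}$. Note that $S=n(\Zb-\mu)$, $R=Q+S^2/n$ and
$\E V\le\rho^2$. By induction, (\ref{wna}) implies
\begin{equation}\label{prod}
\E\prod_i u_i(Z_i)\le\prod_i\E u_i(Z_i)
\end{equation}
whenever the $u_i$ are bounded, nonnegative and monotone in the same direction.
The usual proof of Hoeffding's inequality therefore gives
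\begin{equation}\label{hoef}
\Pr\left\{|S|\ge\sqrt{n\lambda/2}\right\}\le2e^{-\lambda},\qquad\lambda>0.
\end{equation}

\begin{lemma}
Let $\lambda>0$ and $\sigma=\rho+\sqrt\lambda$. Then
\[
\Pr\{\sqrt R<\rho-\sqrt\lambda\}\le e^{-\lambda},\qquad
\Pr\{V>\sigma^2\}\le e^{-\lambda},\qquad
\E\left(\frac V{\sigma^2}-1\right)_+\le\frac{e^{-\lambda}}{e\lambda}.
\]
\end{lemma}

\begin{pf}
The case $\rho=0$ is trivial, so let $\rho>0$. Then $0<\mu<1$. If
$X=\sum_iu_i(Z_i)$, where the $u_i$ take values in $[0,1]$ and are monotone in
the same direction, then (\ref{prod}) and convexity give
\begin{equation}\label{poisson}
\E e^{tX}\le\exp\{(e^t-1)\E X\},\qquad t\in\mathbb R.
\end{equation}
We have $R=(1-\mu)X+\mu X'$, where $X=\sum_i(Z_i-\mu)_+^2/(1-\mu)$ and
$X'=\sum_i(\mu-Z_i)_+^2/\mu$ are both of this form. By H\"older's inequality,
(\ref{poisson}) holds for $R$ too. For $0<r<\rho$, take $e^{t}=r/\rho$ and use
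$\ln(\rho/r)\le\rho/r-1$ to get
\[
\Pr\{R\le r^2\}\le\exp\{r^2\ln(\rho/r)+r\rho-\rho^2\}\le e^{-(\rho-r)^2}.
\]
This proves the first inequality, which is trivial when $\rho\le\sqrt\lambda$.

Next write $V=\sum_i(Y_i)_+^2+\sum_i(-Y_i)_+^2$. The Cauchy--Schwarz inequality
and (\ref{poisson}) give $\E e^{tV}\le\exp\{\rho^2(e^{2t}-1)/2\}$ for $t>0$. Let
$y=\sqrt\lambda/\sigma$ and $t=\ln(\sigma/\rho)=-\ln(1-y)\ge y+y^2/2$. Then
\[
\E e^{t(V-\sigma^2)}\le\exp\left\{\sigma^2\left(y-\frac{y^2}2-t\right)\right\}
\le e^{-\lambda}.
\]
Markov's inequality gives the second assertion. The third follows from
$w_+\le e^{tw}/(et)$ and $t\sigma^2\ge\sigma\sqrt\lambda\ge\lambda$.
\end{pf}

\begin{lemma}
Let $\gamma,a,b,\xi$ be as in Theorem 1 and let $c=(a^2+6)/4$. For every
$\lambda\ge\ln(4/\gamma)$,
\[
\Pr\left\{|S|\ge\xi(\rho+\sqrt\lambda)+c\right\}\le\gamma+e^{-\lambda}.
\]
\end{lemma}

\begin{pf}
Let $\sigma=\rho+\sqrt\lambda$, so that $\sigma>1$ and $a\sigma>1$. Form $W$ as
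in Lemma 2 with $y_i=Y_i$. Since $g$ is nondecreasing, (\ref{wna}) gives
$\E[Y_i\,g(S-Y_i)]\le0$ for each $i$. Thus $\E W\le1$.

Let $\psi$ be the conditional probability of $\{|S|\ge\xi\sigma+c\}$ given the
sample. By (\ref{ab}), $\Pr\{\xi\le w\}\le\gamma[1+w\,m(a)]$ for all $w\ge0$. If
$|S|\ge x_0+1$, it follows that
\[
\psi\le\gamma(1+M|S|)=\gamma W.
\]
If $|S|<x_0+1$, then $|S|<a\sigma+c$ by Lemma 1, and $\psi=0$. In this case
(\ref{ab}) also gives
\[
\gamma(1+M|S|)\le\gamma[1+a\,m(a)]+\frac{\gamma\,m(a)\,c}{\sigma}
\le1+\frac c{a\sigma}=1+\frac a{4\sigma}+\frac3{2a\sigma}.
\]
Since $1/\gamma\ge m(a)\ge e^{a^2/2}/2$, we have $a^2\le2\lambda\le2\sigma^2$,
and the right side is less than $3$. By Lemma 2, in both cases,
\[
\psi\le\gamma W+3\left(\frac V{\sigma^2}-1\right)_+.
\]
Take expectations and apply Lemma 3, noting that $e\lambda\ge e\ln4>3$.
\end{pf}

Theorem 1 can now be proved. Since $\eta\le\gamma$, Lemma 4 applies with
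$\lambda=\ln(4/\eta)$. By Lemma 4, Lemma 3 and (\ref{hoef}), the inequalities
\[
|S|<\xi(\rho+\sqrt\lambda)+c,\qquad \rho\le\sqrt R+\sqrt\lambda,\qquad
R\le Q+\frac\lambda2
\]
hold together outside an event of probability at most
$\gamma+4e^{-\lambda}=\delta$. They imply $|S|<nh$, that is, $L<\mu<U$.

\section{Optimality}

We first treat a fixed sample size, using the sample mean alone. For
$0<\mu<z\le1$ define
\[
B(z,\mu)=\left[1+n(z-\mu)\int_0^\infty
\frac{e^{nzt}}{(1-\mu+\mu e^t)^{n+1}}\,dt\right]^{-1}.
\]
This function is continuous and decreasing in $z$. As $\mu$ runs through
$(0,z)$, it increases continuously and strictly from $0$ to $1$. Given
$\delta\in(0,1)$, let $\ell(z)$ be the root $\mu$ of $B(z,\mu)=\delta/2$, and
put $\ell(0)=0$.

\begin{theorem}
Let $Z_1,\dots,Z_n\in[0,1]$ be weakly negatively associated with common mean
$\mu\in(0,1)$, and let $\mu<z\le1$.

{\rm(i)} We have
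\[
\Pr\{\Zb\ge z\}\le B(z,\mu)\le
\left[\left(\frac\mu z\right)^z\left(\frac{1-\mu}{1-z}\right)^{1-z}\right]^n,
\]
where the last expression is $\mu^n$ for $z=1$.

{\rm(ii)} If $nz$ is an integer, the first inequality is an equality for some
such sample. Moreover, for $X$ binomial with parameters $n$ and $\mu$,
\[
B(z,\mu)\le\left[1+\frac{\mu(1-\mu)}{n(z-\mu)^2}\right]\Pr\{X\ge nz\}.
\]

{\rm(iii)} Let $L^*=\ell(\Zb)$ and $U^*=1-\ell(1-\Zb)$. Then
$\Pr\{L^*<\mu<U^*\}\ge1-\delta$. For every sample, $(L^*,U^*)$ is contained in
the interval of \cite[Theorem 1]{Chen}.
\end{theorem}

The factor in (ii) tends to $1$ as the standardized deviation grows. The
corresponding factor in the bound of \cite{Bentkus} is $e$.

The next theorem concerns all interval estimators. Let $\E_p$ denote expectation
for i.i.d.\ Bernoulli observations with mean $p$.

\begin{theorem}
Let $\delta\in(0,1/4]$. For each $n$, let $I_n$ be a possibly randomized
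interval which covers the mean with probability at least $1-\delta$ for every
exchangeable, weakly negatively associated sample in $\{0,1\}^n$. Then its
length satisfies
\[
\liminf_{n\to\infty}\sqrt n\int_0^1\E_p|I_n|\,dp
\ \ge\ 2\kappa(\delta)\int_0^1\sqrt{p(1-p)}\,dp.
\]
\end{theorem}

By (\ref{length}), the interval of Theorem 1 attains this bound. In particular,
no interval valid on our class satisfies (\ref{length}) with a constant below
$\kappa(\delta)$, even if its length is measured only on independent data. For
the smaller class of negatively associated samples, the best constant lies
between $z_\delta$ and $\kappa(\delta)$; we do not determine it.

The extremal samples for both theorems come from the following criterion. Write
$\beta_k=\binom nkp^k(1-p)^{n-k}$ and $T=\sum_iZ_i$.

\begin{lemma}
Let $0<p<1$, and let $q_0,\dots,q_n$ be nonnegative and not all zero. Put
$D_k=\sum_{j>k}(j-np)q_j$. Suppose that $D_{-1}=0$ and that, for each
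$k=0,\dots,n$, one of the two equivalent inequalities
\begin{equation}\label{crit}
D_k\le p(n-k)q_k,\qquad D_{k-1}\le(1-p)k\,q_k
\end{equation}
holds. Then the exchangeable binary sample with $\Pr\{T=k\}$ proportional to
$q_k$ is weakly negatively associated and has mean $p$. For $q_k=\beta_k$,
equality holds in (\ref{crit}).
\end{lemma}

\begin{pf}
The equivalence follows from $D_{k-1}=D_k+(k-np)q_k$, and $D_{-1}=0$ says that
the mean is $p$. Normalize so that $\sum_kq_k=1$. By exchangeability,
\[
n\,\mathrm{Cov}\big(Z_1,\mathbf 1\{T-Z_1\ge k\}\big)
=\E\sum_i(Z_i-p)\mathbf 1\{T-Z_i\ge k\}=D_k-p(n-k)q_k.
\]
This is nonpositive by (\ref{crit}), and it is zero for an independent sample.
Given $Z_1$ and $T-Z_1=j$, the remaining observations are uniform over the
binary vectors with $j$ ones. The average of a nondecreasing function over these
vectors is nondecreasing in $j$, as one sees by changing a random zero into a
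one. This average is thus a constant plus a nonnegative combination of the
functions $\mathbf 1\{j\ge k\}$. Since a nondecreasing function of $Z_1$ is
affine with nonnegative slope, (\ref{wna}) follows.
\end{pf}

\paragraph*{Proof of Theorem 2.}
Put $x=nz$, $A(t)=1-\mu+\mu e^t$ and
$J(y)=\int_0^\infty e^{yt}A(t)^{-n-1}dt$ for $y<n+1$. We have
\begin{equation}\label{deriv}
\frac d{dt}\,\frac{e^{yt}}{A(t)^{n}}
=\big[(1-\mu)y-\mu(n-y)e^t\big]\frac{e^{yt}}{A(t)^{n+1}}.
\end{equation}
Integration gives
\begin{equation}\label{rec}
(1-\mu)y\,J(y)-\mu(n-y)J(y+1)=-1,\qquad0\le y<n.
\end{equation}
The function $g(y)=J(\min\{y+1,x\})$ is nondecreasing. Writing
$Z_i-\mu=(1-\mu)Z_i-\mu(1-Z_i)$, we find
\[
\sum_i(Z_i-\mu)\,g(T-Z_i)\ge(1-\mu)T\,g(T-1)-\mu(n-T)\,g(T).
\]
If $T<x$, then $g(T-1)=J(T)$ and $g(T)\le J(T+1)$, so the right side is at least
$-1$ by (\ref{rec}). If $T\ge x$, it equals $(T-n\mu)J(x)$. The left side has
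nonpositive mean by (\ref{wna}). Hence
$(x-n\mu)J(x)\Pr\{T\ge x\}\le\Pr\{T<x\}$, which is the first inequality in (i).
For $y=x$, the bracket in (\ref{deriv}) is at most $x-n\mu$. Therefore
$e^{xt}A(t)^{-n}\le1/B(z,\mu)$ for all $t\ge0$, and optimizing over $t$ gives
the second inequality.

For (ii), let $k=nz$ and $p=\mu$. Take $q_j=\beta_j$ for $j<k$, $q_j=0$ for
$j>k$, and
\[
q_k=\frac{\sum_{j\ge k}(j-n\mu)\beta_j}{k-n\mu}
=\frac{(1-\mu)k\beta_k}{k-n\mu}.
\]
Then $D_j$ has its binomial value for $j<k$ and vanishes for $j\ge k$, so
Lemma 5 applies. Multiply (\ref{rec}) by $\beta_y$ and sum over
$y=0,\dots,k-1$. The sum telescopes and gives
$(1-\mu)k\beta_kJ(k)=\Pr\{X<k\}$. For the sample of Lemma 5 we conclude that
\[
\Pr\{T\ge k\}=\frac{q_k}{q_k+\Pr\{X<k\}}=B(z,\mu).
\]
Since $q_k\ge\Pr\{X\ge k\}$, we also have
\[
B(z,\mu)\le q_k=\Pr\{X\ge k\}
\left(1+\frac{\E[X-k\mid X\ge k]}{k-n\mu}\right).
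\]
For $j\ge k$, $\beta_{j+1}\le\omega\beta_j$ with
$\omega=\frac{(n-k)\mu}{k(1-\mu)}<1$. The conditional expectation is therefore
at most $\frac\omega{1-\omega}=\frac{(n-k)\mu}{k-n\mu}
\le\frac{n\mu(1-\mu)}{k-n\mu}$. This proves (ii).

For (iii), the event $\{L^*\ge\mu\}$ is either empty or of the form
$\{\Zb\ge z_0\}$ with $B(z_0,\mu)=\delta/2$. Its probability is at most
$\delta/2$ by (i). The sample $1-Z_1,\dots,1-Z_n$ also satisfies (\ref{wna}), so
the same holds for $\{U^*\le\mu\}$.

It remains to compare the intervals. Let $L_0$ be Chen's lower limit. If
$L_0\le0$, then $L_0\le L^*$. Otherwise, by \cite[Lemmas 1 and 3]{Chen},
\[
0<L_0<\Zb,\qquad
\exp\left\{-\frac{n(\Zb-L_0)^2}{2w(1-w)}\right\}=\frac\delta2,\qquad
\text{where } w=L_0+\frac{\Zb-L_0}3.
\]
Massart's inequality \cite[Lemma 1]{Massart} states that this exponential is at
least the last expression in (i) evaluated at $(z,\mu)=(\Zb,L_0)$; the case
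$\Zb=1$ follows by continuity. Hence $B(\Zb,L_0)\le\delta/2$, and $L_0\le L^*$.
The upper limits are compared by symmetry. \hfill$\Box$

\paragraph*{Proof of Theorem 3.}
Let $C_k(p)$ be the probability that $p\in I_n$ when the sample is a uniformly
random arrangement of $k$ ones and $n-k$ zeros. Each $\beta_k$ has integral
$1/(n+1)$ over $0<p<1$. Fubini's theorem, used as in Pratt \cite{Pratt}, gives
\[
\int_0^1\E_p|I_n|\,dp\ge\frac1{n+1}\int_0^1\sum_{k=0}^nC_k(p)\,dp.
\]
Fix $p\in(0,1)$ and put $\nu=\sqrt{np(1-p)}$. By Fatou's lemma, it suffices to
prove that
\begin{equation}\label{goal}
\liminf_{n\to\infty}\frac1\nu\sum_kC_k(p)\ge2\kappa(\delta).
\end{equation}

Let $b=\sqrt{a^2+2}$ and $\delta[1+b\,m(a)]=1$. Put
$l=\lfloor np-a\nu\rfloor$ and $r=\lceil np+a\nu\rceil$. We keep the binomial
weights on $[l,r]$ and replace each tail by a flat piece with the same first
moment about $np$. That is, we take
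\[
q_k=\beta_l\ \ (l'<k<l),\qquad q_k=\beta_k\ \ (l\le k\le r),\qquad
q_k=\beta_r\ \ (r<k<r'),
\]
and $q_k=0$ outside $[l',r']$. The integers $l'<l$, $r'>r$ and the end weights
$q_{l'}\in(0,\beta_l]$, $q_{r'}\in(0,\beta_r]$ are determined by
\[
\sum_{k<l}(np-k)q_k=(1-p)l\beta_l,\qquad
\sum_{k>r}(k-np)q_k=p(n-r)\beta_r.
\]
By Lemma 5, the right sides are the corresponding binomial moments. Both
$(1-p)l$ and $p(n-r)$ are asymptotic to $\nu^2$. Summing the arithmetic
progressions shows that $(np-l')/\nu$ and $(r'-np)/\nu$ tend to
$\sqrt{a^2+2}=b$. In particular, $0\le l'<r'\le n$ for large $n$.

We verify the conditions of Lemma 5. By construction, $D_{-1}=0$ and $D_k$ has
its binomial value for $l-1\le k\le r$. Thus (\ref{crit}) holds for
$l\le k\le r$. Since $D_k-D_{k-1}=(np-k)q_k$, we have
\begin{align*}
D_{k-1}&\le D_{r-1}=(1-p)r\beta_r\le(1-p)k\,q_k &&(r<k<r'),\\
D_k&\le D_l=p(n-l)\beta_l\le p(n-k)q_k &&(l'<k<l).
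\end{align*}
Finally, $D_k=0$ for $k\ge r'$ and $D_{k-1}=0$ for $k\le l'$.

The coverage assumption now gives $\sum_kq_kC_k(p)\ge(1-\delta)\sum_kq_k$. Let
$\beta=\max\{\beta_l,\beta_r\}$. Since $0\le C_k(p)\le1$,
\[
\beta\sum_kC_k(p)\ge(1-\delta)\sum_kq_k-\sum_k(q_k-\beta)_+.
\]
The de Moivre--Laplace local limit theorem gives $\nu\beta\to\phi(a)$ and
\[
\sum_kq_k\to2\phi(a)\,[m(a)+b-a],\qquad
\sum_k(q_k-\beta)_+\to2\phi(a)\,[m(a)-a].
\]
The left side of (\ref{goal}) is therefore at least
$2[(1-\delta)b+\delta a-\delta\,m(a)]$. As $\delta\,m(a)=(1-\delta)/b$, this
equals $2\kappa(\delta)$ by (\ref{kappa}). \hfill$\Box$

\bigskip

A similar construction shows that $\zeta(\delta)$ is the least possible
nonrandom critical value. For any $a>0$, define $l$ and $r$ as above. Keep the
binomial weights for $l<k<r$, and replace the two tails by atoms at $l$ and $r$
with the same first moments about $np$. Condition (\ref{crit}) is an equality
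for $l<k<r$ and is trivial for the other $k$. Each atom has limiting weight
$\phi(a)/a$, so $\Pr\{T\in\{l,r\}\}\to1/[1+a\,m(a)]$. Letting $a$ decrease to a
given $x>0$, we see that an interval with limits
$\Zb\pm x\sqrt{\Zb(1-\Zb)/n}+o(n^{-1/2})$ on binary data has worst-case error
probability at least $1/[1+x\,m(x)]$ in the limit. This exceeds $\delta$ when
$x<\zeta(\delta)$. For $x=1.96$ it is about $0.059$, so the $95\%$ intervals of
\cite{Gaffke,Orabona} are not valid under (\ref{wna}).

\section{Applications in Multistage Point Estimation}

Suppose that $\mu$ is to be estimated with absolute error less than $\vep$. The
plan of \cite[Theorem 2]{Chen} divides $\delta$ among its $s$ stages. With the
interval of that paper, it needs about $2\ln(2s/\delta)\,\mu(1-\mu)/\vep^2$
observations or more. In the plan below, a decision is made after every
observation, and only the small part $\eta$ of the error probability is divided.
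We write $\Zb_n,Q_n,S_n,R_n$ for the quantities of Section 2 computed from the
first $n$ observations.

\begin{theorem}
Let $Z_1,\dots,Z_s\in[0,1]$ be weakly negatively associated, with common mean
$\mu$ and common variance $\tau^2$. Let $\vep>0$, $0<\delta\le1/4$,
$0<\eta\le\delta/2$ and $\lambda=\ln(7s/\eta)$, and suppose that
$2s\vep^2\ge\lambda$. Put $\zeta=\zeta(\delta-\eta)$, $c=(\zeta^2+6)/4$,
$d=\lceil6\zeta\sqrt\lambda/\vep\rceil$, $\Delta=\sqrt{d\lambda/2}$ and
\[
H_n=\zeta\left(\sqrt{Q_n+\lambda/2}+2\sqrt\lambda\right)+c.
\]
Let $N$ be the first $n\le s$ such that $H_n+\Delta\le n\vep$, with $N=s$ if
there is none. Then $\Pr\{|\Zb_N-\mu|<\vep\}\ge1-\delta$, and
\[
\E N\le\frac{\zeta^2\tau^2}{\vep^2}
+\frac{2(\zeta\sqrt\lambda+c+\Delta)}\vep+d+1+\eta s.
\]
\end{theorem}

\begin{pf}
Let $G_n=\zeta(\tau\sqrt n+\sqrt\lambda)+c$, and let $n_*$ be the least positive
integer with $G_{n_*}+\Delta\le n_*\vep$. This integer is not random. Since
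$2\zeta\tau\sqrt n\le n\vep+\zeta^2\tau^2/\vep$,
\[
n_*\le\frac{\zeta^2\tau^2}{\vep^2}
+\frac{2(\zeta\sqrt\lambda+c+\Delta)}\vep+1.
\]
Let $\mathcal E$ be the event that
\[
|\sqrt{R_n}-\tau\sqrt n|\le\sqrt\lambda\quad\text{and}\quad
|S_n|<\sqrt{n\lambda/2}\qquad\text{for all }n\le s,
\]
and that $|S_n-S_{n_*}|\le\Delta$ for $n_*<n\le\min\{s,n_*+d\}$. Because the
means are equal, $V=R$ in Lemma 3. That lemma and (\ref{hoef}) show that
$\mathcal E$ fails with probability at most $6se^{-\lambda}\le\eta$. On
$\mathcal E$ we have $Q_n\le R_n\le Q_n+\lambda/2$, and hence
\[
G_n\le H_n\le G_n+3\zeta\sqrt\lambda,\qquad n\le s.
\]
Also, $\zeta\tau\le\vep\sqrt{n_*}$ implies $G_{n_*+d}\le G_{n_*}+d\vep/2$. If
$n_*+d\le s$, the stopping condition is thus met at $n_*+d$ on $\mathcal E$. In
all cases $N\le n_*+d$ on $\mathcal E$, which gives the bound on $\E N$.

If $\mathcal E$ occurs and $N=s$, then $|S_N|<\sqrt{s\lambda/2}\le N\vep$. If
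$\mathcal E$ occurs and $N<s$, then $n_*\le N\le n_*+d$. In this case
\[
|S_N|<G_{n_*}+\Delta\le n_*\vep\le N\vep
\]
unless $|S_{n_*}|\ge G_{n_*}$. By Lemma 4 with $a=b=\zeta$, the latter event has
probability at most $\delta-\eta+e^{-\lambda}$. The total error probability is
at most $\delta-\eta+(6s+1)e^{-\lambda}\le\delta$.
\end{pf}

For small $\vep$, the choices $\eta=\vep$ and
$s=\lceil2\vep^{-2}\ln(1/\vep)\rceil$ meet the conditions of Theorem 4 and give
\[
\limsup_{\vep\to0}\ \vep^2\,\E N\le\zeta(\delta)^2\tau^2.
\]
At the $95\%$ level the right side is about $4.11\,\tau^2$. The normal
approximation for independent data with known variance prescribes
$3.84\,\tau^2$.

\end{document}
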